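\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}

\title{\Large Sharp Thresholds on the Number of Equally Spaced Knots in Sieve Estimation of Generalized Additive Partial-Mastery Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) is fitted by maximizing a marginal likelihood over piecewise linear item response functions (IRFs). Its authors conjectured that this estimator is consistent when the sample size $N$, the test length $J$ and the number of knots $L$ grow suitably, and proposed that $L$ grow no faster than $J$. This paper shows that consistency requires a lower bound on $L$, and determines that bound. We consider equally spaced knots, a fixed number of attributes, $N\gg JL\log(JL)$, and tests in which each attribute has a positive share of informative single-attribute items. The estimator is consistent for all such tests with continuous monotone IRFs if and only if $L/J\to\infty$, in both the confirmatory and the exploratory setting. When slopes are bounded below and second derivatives are bounded, $L/J^{1/4}\to\infty$ is sufficient in both settings and necessary in the confirmatory one. For confirmatory fits to banks of smooth single-attribute items with nonzero curvature, we find the limit when $L\ll J^{1/4}$: the mastery scale is distorted by a density proportional to curvature to the power $2/5$. With $L$ of order $J^{1/4}$, two independent attributes can receive an estimated correlation arbitrarily close to one. For confirmatory fits with only single-attribute items, a rescaling step recovers the IRFs on average whenever $L\to\infty$.
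\end{abstract}

\section{Introduction}

Cognitive diagnosis models infer a person's standing on several attributes from responses to test items. Partial-mastery models (Shang et al., 2021) place each attribute on a continuous scale from zero to one. C\'ardenas-Hurtado et al.\ (2025) removed their parametric restrictions by introducing the GaPM-CDM, in which every item response function (IRF) is a weighted average of unknown monotone functions of the attributes. The model extends that of Ramsay and Winsberg (1991). It is fitted by a sieve marginal maximum likelihood estimator (SMMLE), which uses linear splines with $L$ fixed knots.

Although the SMMLE performs well in simulations, its consistency was left open. C\'ardenas-Hurtado et al.\ (2025) give conditions for generic identifiability of a step-function sieve with $K$ attributes, which require $J\ge 2KL+1$ items. On this basis they suggest that, under further regularity conditions, consistency holds for $L$ of the order of $J$, and that slower growth is also valid. This agrees with experience in regression, where too few knots slow down convergence but do not prevent it.

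Related theory does not settle the question. Douglas (1997) proved consistency of a kernel estimator for unidimensional tests, and Douglas (2001) and He (2023) proved asymptotic identifiability. Wu et al.\ (2026) established local identifiability of parametric partial-mastery models. Cui and Xu (2026) developed asymptotic theory for marginal maximum likelihood with a growing number of parametric items, where sieve bias does not arise. General sieve theory (Wong and Shen, 1995) gives sufficient conditions for estimating the response distribution. It does not say what happens to the IRFs when those conditions fail.

This paper determines how many equally spaced knots are needed. We assume that $K$ is fixed, that $N\gg JL\log(JL)$, and that each attribute has a positive share of informative single-attribute items. Over all continuous monotone IRFs, the SMMLE is consistent exactly when $L/J\to\infty$. Thus no sequence of grids satisfying $J\ge2KL+1$ gives consistency over this class. For uniformly smooth and strictly increasing IRFs the threshold is $L/J^{1/4}\to\infty$, with necessity proved for confirmatory fits. For confirmatory fits to banks of smooth single-attribute items we also describe the failure, which affects both the IRFs and the attribute correlations. It persists however large the sample is.

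The reason is that the mastery scale is fixed only by the assumption that each attribute is uniformly distributed. Distorting the scale costs a bounded amount of log-likelihood per person. A distortion also moves the knots relative to the true curves, and the resulting gain in fit is multiplied by $J$. The closest earlier phenomenon is manifold overfitting in generative models (Dai and Wipf, 2019; Loaiza-Ganem et al., 2022), where a likelihood can recover a manifold but not the distribution on it. That effect concerns unbounded likelihoods and singular data distributions. Here the likelihood is bounded, the truth is a GaPM-CDM, and the maximizer selects a particular wrong scale. The exponent $2/5$ in that scale comes from the classical theory of optimal knot placement (de Boor, 1973; Barrow and Smith, 1978).

Section~\ref{sec:ex} describes two tests on which the SMMLE fails. Section~\ref{sec:main} reviews the model and states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

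\section{Motivating examples}\label{sec:ex}

We call an item \emph{pure} if it measures one attribute. Both examples consist of pure items.

\subsection{A Test with Quadratic Items}\label{sec:quad}

Fix $0<a<1$ and divide the items evenly among the attributes. For each attribute, let half of the items have IRF $u+au(1-u)$ and half have IRF $u-au(1-u)$. Linear splines approximate these functions uniformly with error $O(L^{-2})$. Nevertheless, the confirmatory SMMLE is inconsistent unless $L/J^{1/4}\to\infty$.

When $L\ll J^{1/4}$, the fit treats the uniform population of abilities as if it had a different distribution. As $a\to0$, that distribution tends to $\mathrm{Beta}(4/5,4/5)$. The limiting distortion therefore does not vanish as the nonlinearity becomes weak.

\subsection{A Test with Guttman Items}\label{sec:gutt}

Let the attributes be independent and fix a small $\delta>0$. Put $m=\lfloor24\delta(L+1)\rfloor$ and $R=\lfloor J/(2m)\rfloor$. The first attribute is measured by $m$ groups of $R$ items. The IRF $g_i$ of group $i$ is zero up to $(i-\frac12)\delta/m$, equals one from $i\delta/m$ on, and is linear in between. The remaining items have IRF $g(u)=u$ and are divided evenly among the attributes.

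The sieve can represent the steep items exactly if it stretches $[0,\delta]$ over $2m$ knot intervals. When $L=O(J)$ and $\delta$ is small, this distorted fit has, with probability tending to one, a higher likelihood than every fit close to the truth.

\section{Knot Thresholds for the GaPM-CDM}\label{sec:main}

\subsection{Review of GaPM-CDM}

The attribute vector $U\in[0,1]^K$ follows the Gaussian copula $D_{\Sigma}$ with correlation matrix $\Sigma$, so its margins are uniform. Given $U$, the binary responses $Y_1,\dots,Y_J$ are independent with success probabilities
\[
\pi_j(U)=\sum_{k=1}^K\alpha_{jk}q_{jk}g_{jk}(U_k),\qquad \alpha_{jk}\ge0,\qquad \sum_{k=1}^K\alpha_{jk}q_{jk}=1 .
\]
Here $\mathbf Q=(q_{jk})$ is binary, and each $g_{jk}$ is continuous and nondecreasing with $g_{jk}(0)=0$ and $g_{jk}(1)=1$. We write $g_j$ for the IRF of a pure item. The number $K$ and the true positive definite matrix $\Sigma_0$ are fixed. The items may change with $J$, and $J$ may run through any increasing sequence of integers.

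In the sieve, each $g_{jk}$ is linear between consecutive knots $l/(L+1)$, and $\Sigma$ is any correlation matrix. A \emph{confirmatory} fit uses the true $\mathbf Q$. An \emph{exploratory} fit sets all $q_{jk}=1$. The SMMLE $\hat\Theta$ maximizes the marginal log-likelihood of $N$ independent response vectors. Our results hold for any measurable choice that comes within $o(N)$ of the maximum.

We call the SMMLE \emph{consistent} if, after relabeling the attributes in the exploratory case,
\[
\max_j\|\hat\pi_j-\pi_j\|_1+\|\hat\Sigma-\Sigma_0\|\to0\quad\text{in probability},
\]
where $\|\cdot\|_1$ is the $L^1$ norm on the unit cube. The negative results concern the smaller quantity
\[
\err=J^{-1}\sum_j\|\hat\pi_j-\pi_j\|_1,
\]
which is minimized over relabelings in the exploratory case.

\subsection{Consistency}

\begin{condition}[Growth]\label{c:growth}
$J\to\infty$, $L\to\infty$ and $N/\{JL\log(JL)\}\to\infty$.
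\end{condition}

\begin{condition}[Informative pure items]\label{c:pure}
There is $b>0$ such that, for every $k$ and all large $J$, the set $\cJ_k$ of pure items for attribute $k$ has at least $bJ$ elements, and their mean IRF $s_k$ satisfies $s_k(u')-s_k(u)\ge b(u'-u)$ for $u<u'$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
All $g_{jk}$ belong to $C^2[0,1]$, with $g_{jk}'\ge b$ and $|g_{jk}''|\le B$ for constants $b,B>0$.
\end{condition}

Condition~\ref{c:growth} asks that the sample size dominate the number of parameters by a logarithmic factor. Condition~\ref{c:pure} leaves the other items unrestricted, and an exploratory fit is not told which items are pure.

\begin{theorem}[Monotone IRFs]\label{t:mono}
Fix $K\ge1$, either of the two settings, and sequences $L,N$ satisfying Condition~\ref{c:growth}. The SMMLE is consistent for every sequence of tests satisfying Condition~\ref{c:pure} if and only if $L/J\to\infty$. If $L=O(J)$, then for the test of Section~\ref{sec:gutt} with small enough $\delta$, $\Prob(\err>10^{-4}\delta)\to1$.
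\end{theorem}

\begin{theorem}[Smooth IRFs]\label{t:smooth}
Assume Condition~\ref{c:growth}. If $L/J^{1/4}\to\infty$, the SMMLE is consistent in both settings for every sequence of tests satisfying Conditions~\ref{c:pure} and~\ref{c:smooth}. Otherwise the confirmatory SMMLE is inconsistent for the test of Section~\ref{sec:quad}.
\end{theorem}

\begin{remark}[The consistency conjecture]
Theorem~\ref{t:smooth} supplies regularity conditions under which the proposed choice $L\asymp J$ is consistent. Theorem~\ref{t:mono} shows that continuity and monotonicity cannot replace smoothness. The suggestion that every slower rate is valid fails even for quadratic IRFs. Neither theorem contradicts generic identifiability, which concerns distributions inside a sieve.
\end{remark}

\subsection{The Limit at and below the Threshold}

\begin{condition}[Item bank]\label{c:bank}
All items are pure. Their IRFs lie in a fixed compact subset of $C^2[0,1]$ whose members have positive derivative on $[0,1]$. For each $k$, the measure $J^{-1}\sum_{j\in\cJ_k}\delta_{g_j}$ converges weakly to a nonzero measure $\Pi_k$.
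\end{condition}

This condition implies Conditions~\ref{c:pure} and~\ref{c:smooth}. Define the \emph{curvature} $c_k\ge0$ of the bank by
\begin{equation}\label{e:c}
c_k(u)^2=\min_{a\in\mathbb R}\int\frac{\{g''(u)-ag'(u)\}^2}{g(u)\{1-g(u)\}}\,d\Pi_k(g),\qquad 0<u<1 .
\end{equation}
It is the length, in the Fisher metric, of the part of $g''$ that no change of scale removes. Up to normalization it is the mixture curvature of Amari (1985). It is continuous, and $u(1-u)c_k(u)^2$ is bounded.

We say that the fit \emph{converges to the scale} $(\rho_1,\dots,\rho_K)$ if
\[
J^{-1}\sum_k\sum_{j\in\cJ_k}\|\hat g_j-g_j\circ\psi_k\|_1\to0\quad\text{in probability},
\]
where $\psi_k$ is the quantile function of the probability density $\rho_k$ on $[0,1]$. The correct scale is $\rho_k\equiv1$.

\begin{theorem}[Distortion of the mastery scale]\label{t:limit}
Assume Conditions~\ref{c:growth} and~\ref{c:bank}, a confirmatory fit, and $J/L^4\to\lambda\in(0,\infty]$.
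\begin{enumerate}
\item[(a)] If some $c_k$ is not constant, then $\Prob(\err>\epsilon)\to1$ for some $\epsilon>0$.
\item[(b)] If $\lambda=\infty$ and no $c_k$ vanishes identically, the fit converges to the scale $\rho_k^*=c_k^{2/5}/\int_0^1c_k^{2/5}$.
\item[(c)] If $\lambda<\infty$ and $K=1$, the fit converges to the scale given by the unique probability density $\rho$ that satisfies, for some constant $\mu$,
\begin{equation}\label{e:crit}
\frac1{\rho(u)}+\frac{\lambda\,c_1(u)^2}{360\,\rho(u)^5}=\mu,\qquad 0<u<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Which tests are affected]\label{r:which}
If $g''(0)/g'(0)$ is not $\Pi_k$-almost surely constant, then $uc_k(u)^2$ has a positive limit at zero, and part (a) applies. If $\Pi_k$ puts mass $p$ on each of two IRFs and $w_i=g_i(1-g_i)$, then \eqref{e:c} becomes
\begin{equation}\label{e:two}
c_k^2=\frac{p\,(g_1'g_2''-g_2'g_1'')^2}{w_2(g_1')^2+w_1(g_2')^2}.
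\end{equation}
In Section~\ref{sec:quad} the numerator is $16pa^2$, so $c_k$ is unbounded. The denominator is $2u(1-u)\{1+O(a)\}$ uniformly in $u$, which gives the Beta limit stated there.
\end{remark}

The distortion also reaches the correlations between attributes.

\begin{proposition}[Spurious correlation]\label{p:corr}
Let $K=2$, $\Sigma_0=I$ and $0<r<1$. There are a test satisfying Condition~\ref{c:bank}, built from two fixed IRFs, and a number $\lambda_0$ with the following property. If Condition~\ref{c:growth} holds and $J/L^4\to\lambda\in[\lambda_0,\infty)$, then the confirmatory SMMLE satisfies $\Prob(\hat\sigma_{12}>r)\to1$.
\end{proposition}

\subsection{Rescaling}

For tests of pure items, the scale can be restored from ranked scores, following the idea of Ramsay (1991). Let $S_k$ be a person's proportion of correct answers on $\cJ_k$, and let $\hat Q_k$ be its empirical quantile function. Let $\hat s_k$ be the mean fitted IRF on $\cJ_k$. For $j\in\cJ_k$ define $\check g_j(u)=\hat g_j(v)$, where $v$ solves $\hat s_k(v)=\hat Q_k(u)$. By monotonicity, the value does not depend on the solution chosen.

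\begin{proposition}\label{p:fix}
Assume Conditions~\ref{c:growth} and~\ref{c:pure}, that all items are pure, and that the fit is confirmatory. Then $J^{-1}\sum_j\|\check g_j-g_j\|_1\to0$ in probability, however slowly $L$ grows.
\end{proposition}

\section{Discussions}\label{sec:disc}

This paper shows that the number of knots in the GaPM-CDM is more than a smoothing parameter. On a grid that is too coarse for the test length, the likelihood uses the mastery scale to relocate the knots. The thresholds are properties of the SMMLE and are not limits on the information in the data, as Proposition~\ref{p:fix} shows. That proposition also suggests comparing $\hat s_k$ with $\hat Q_k$ as a check on a fitted model.

The results are asymptotic, and we report no simulations. The constant in \eqref{e:crit} makes the effect small for mildly curved items at usual test lengths. For steep items the relevant ratio is $J/L$. We make no claim about the data analyses of C\'ardenas-Hurtado et al.\ (2025). Our notion of consistency covers the IRFs and $\Sigma$, but not the individual weights $\alpha_{jk}$.

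Several questions remain. We have not treated unequal or data-driven grids, splines of higher order, or smoothness classes between the two considered here. Necessity in Theorem~\ref{t:smooth} for exploratory fits with $K\ge2$ is also not proved.

\appendix
\section*{Supplementary Material}

Section~\ref{s:lik} proves a likelihood inequality, and Section~\ref{s:approx} constructs fits with high likelihood. Section~\ref{s:cons} proves Theorem~\ref{t:mono} and sufficiency in Theorem~\ref{t:smooth}. Section~\ref{s:limit} derives the results on distortion from a variational principle. Section~\ref{s:var} proves that principle and Proposition~\ref{p:fix}.

\section{Theoretical results}

Put $n=L+1$, $\lambda_J=J/n^4$, $\epsilon_N=Jn\log(Jn)/N$ and $D_0=D_{\Sigma_0}$. Let $p_0$ and $p_\Theta$ be the response distributions under the truth and under a sieve parameter $\Theta$. The latent vector is $U$ under the former and $V$ under the latter. Hats mark quantities that belong to the sieve parameter under discussion. We write $\kl(p,q)$ for the Kullback--Leibler divergence between Bernoulli laws, and $C$ for constants that do not depend on $J$.

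Several lemmas concern deterministic sequences of parameters. They apply to $\hat\Theta$ when their hypotheses hold in probability. Indeed, $\hat\Theta$ then meets some deterministic vanishing tolerances with probability tending to one, and the lemmas apply to every sequence that meets them.

\subsection{A likelihood inequality}\label{s:lik}

With $f$ ranging over functions on $\{0,1\}^J$ and $y_1,\dots,y_N$ the data, define
\[
\Lambda(\Theta)=\frac1N\sum_{i=1}^N\log\frac{p_0(y_i)}{p_\Theta(y_i)},\qquad
\Delta_M(\Theta)=\max_{|f|\le M}\{\E_0f-\log\E_\Theta e^f\}.
\]
The second quantity is a truncated form of the Donsker--Varadhan formula. That formula states that, on a compact metric space, $\KL(P\|Q)$ is the supremum of $\int f\,dP-\log\int e^f\,dQ$ over continuous $f$ (Dupuis and Ellis, 1997). The next proof combines it with a bracketing argument in the manner of Wong and Shen (1995).

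\begin{lemma}\label{l:lik}
Assume Condition~\ref{c:growth}, and let $1\le M\le J$ be deterministic. With probability tending to one, for every sieve parameter $\Theta^*$,
\[
\Delta_M(\hat\Theta)\le\Lambda(\Theta^*)+CM\sqrt{\epsilon_N}+o(1).
\]
\end{lemma}

\begin{proof}
Let $t_l(v)=\min\{1,(nv-l+1)_+\}$ for $l=1,\dots,n$. A sieve IRF satisfies
\[
\hat\pi_j=\sum_{k,l}\beta_{jkl}\,t_l(v_k),\qquad 1-\hat\pi_j=\sum_{k,l}\beta_{jkl}\{1-t_l(v_k)\},
\]
with nonnegative coefficients that sum to one. Write $V_k=\Phi(a_k^\top Z)$, where $a_k$ is a unit vector and $Z$ is standard normal in $\mathbb R^K$. Put $\delta=e^{-3J}/n$. Cut the range of each $\beta_{jkl}$ at the points $\delta(1+J^{-2})^i$, $i\ge0$, and cut the range of each $a_k$ into sets of diameter at most $\delta$. This divides the sieve into at most $\exp(C_1N\epsilon_N)$ boxes.

Let $\bar p$ be the pointwise supremum of the response distributions in a box, and let $\Theta$ belong to the box. Given $Z$, each item's response probability under any other member of the box is at most $1+J^{-2}$ times its value under $\Theta$, plus $\eta=e^{-3J}(K+\|Z\|)$. Hence $\bar p\le e^{1/J}(p_\Theta+r)$, where $r\ge0$ has total mass $\E(1+2\eta)^J-1\le CJe^{-3J}$. For $|f|\le M\le J$ it follows that
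\[
\log\sum_y\bar p(y)e^{f(y)}\le\log\E_\Theta e^f+C/J .
\]

For each box, choose $f$ with $|f|\le M$ to maximize $\E_0f-\log\sum\bar pe^f$, and call the maximum $\bar\Delta$. Then $\Delta_M(\Theta)\le\bar\Delta+C/J$ throughout the box. The function $\bar pe^f/\sum\bar pe^f$ is a probability distribution. By Markov's inequality for its likelihood ratio, and by Hoeffding's inequality, each of the bounds
\[
\frac1N\sum_i\log\frac{\bar p(y_i)e^{f(y_i)}}{p_0(y_i)\sum\bar pe^f}\le2C_1\epsilon_N,\qquad
\frac1N\sum_if(y_i)\ge\E_0f-2M\sqrt{C_1\epsilon_N}
\]
fails with probability at most $\exp(-2C_1N\epsilon_N)$. With probability tending to one they hold for all boxes. Since $\bar p\ge p_\Theta$, they give $\bar\Delta\le\Lambda(\Theta)+CM\sqrt{\epsilon_N}$. Finally, $\Lambda(\hat\Theta)\le\Lambda(\Theta^*)+o(1)$.
\end{proof}

For deterministic $\Theta^*$, Pinsker's inequality gives
\begin{equation}\label{e:pinsker}
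\E|\Lambda(\Theta^*)|\le\KL(p_0\|p_{\Theta^*})+\{2\,\KL(p_0\|p_{\Theta^*})\}^{1/2}.
\end{equation}

\subsection{Sieve approximations}\label{s:approx}

For a probability measure $\nu$ on $[0,1]^K$, let $\rho_k$ be the density of the absolutely continuous part of its $k$-th margin $\nu_k$. Under Condition~\ref{c:bank} define
\[
\cE(\nu)=\frac1{1440}\sum_k\int_0^1\frac{c_k^2}{\rho_k^4},\qquad
F_\lambda(\nu)=\frac1\lambda\KL(D_0\|\nu)+\cE(\nu),
\]
with $0/0=0$ and $F_\infty=\cE$. Let $\nu_{\rho,\Sigma}$ be the law with marginal densities $\rho=(\rho_1,\dots,\rho_K)$ and copula $D_\Sigma$. Call $\rho$ \emph{admissible} if each $\rho_k$ is continuous on $(0,1)$ and bounded away from zero. Let $F^*_\lambda$ be the infimum of $F_\lambda(\nu_{\rho,\Sigma})$ over admissible $\rho$ and positive definite $\Sigma$. It is finite, as is seen by taking each $\rho_k$ to be the arcsine density $\rho_\circ(u)=1/\{\pi\sqrt{u(1-u)}\}$.

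\begin{lemma}\label{l:approx}
There are deterministic sieve parameters $\Theta^*$, using the true $\mathbf Q$, as follows.
\begin{enumerate}
\item[(i)] For any true model, $\KL(p_0\|p_{\Theta^*})\le2J/n$.
\item[(ii)] Under Condition~\ref{c:smooth} and $\lambda_J\to0$, $\KL(p_0\|p_{\Theta^*})\to0$.
\item[(iii)] Under the assumptions of Theorem~\ref{t:limit}, for any given $\eta>0$, $\Prob\{\Lambda(\Theta^*)\le\lambda_J(F^*_\lambda+\eta)\}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Keep the weights and $\Sigma_0$, and interpolate each $g_{jk}$ at the knots. Consider a knot interval on which $g_{jk}$ increases by $h$, and a point at relative position $z$ in it. The true and interpolated Bernoulli laws share a component of mass $1-h$. Their remaining components are Bernoulli laws, the second with parameter $z$. By convexity their divergence is at most $-h\log\{z(1-z)\}$, which integrates to $2h/n$. The increments $h$ sum to one. Convexity in the weights and the data-processing inequality now give the claim.

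The proofs of (ii) and (iii) share three steps.

\emph{Step 1: the latent distribution.} Fix a positive definite $\Sigma$. Let the densities $\rho_k$ be bounded below by $c>0$, with distribution functions $\varphi_k$. Then $\varphi_k(u)\ge cu$, $1-\varphi_k(u)\ge c(1-u)$ and $\int\log^2\rho_k\le C$. The log copula density at $(\varphi_k(u_k))_k$ is therefore bounded in modulus by $C\sum_k|\log\{u_k(1-u_k)\}|$. So the log-densities of these laws $\nu_{\rho,\Sigma}$ are bounded in $L^2(D_0)$. By uniform integrability, $\KL(D_0\|\nu_{\rho,\Sigma})$ is continuous under almost everywhere convergence of such densities.

Replacing $\rho_k$ by $(1-\epsilon)\rho_k+\epsilon\rho_\circ$ multiplies $\cE$ by at most $(1-\epsilon)^{-4}$. We may therefore work with admissible densities satisfying $\rho_k\ge\epsilon\rho_\circ$ for some $\epsilon>0$.

\emph{Step 2: moving the knots.} Drop the index $k$. Put $u_l=\varphi^{-1}(l/n)$, and let $\varphi_n$ and $g^\flat$ be the linear interpolants of $\varphi$ and $g$ at these points. Then $g^\flat\circ\varphi_n^{-1}$ belongs to the sieve. We claim that
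\begin{equation}\label{e:point}
\kl\{g(u),g^\flat(u)\}\le C_\epsilon n^{-4},\qquad 0<u<1 .
\end{equation}
In the coordinate $\vartheta$ defined by $u=\sin^2\vartheta$, each interval $[u_{l-1},u_l]$ has length at most $\delta=\pi/(2\epsilon n)$. With $w=u(1-u)$, the interval containing $u$ therefore has ordinary length $h\le2\delta(\sqrt w+\delta)$. Also $|g-g^\flat|\le B\min(h^2,hw)$ and $g^\flat(1-g^\flat)\ge b^2w$. The bound $\kl(p,q)\le(p-q)^2/\{q(1-q)\}$ gives $C\min(h^4/w,h^2w)$. This is $O(\delta^4)$, by the first term if $w\ge\delta^2$ and by the second otherwise.

For (ii), take $\rho_k=1-\epsilon+\epsilon\rho_\circ$ and $\Sigma=\Sigma_0$. In the coordinates $\varphi_n^{-1}(V_k)$, the resulting sieve model has components $g^\flat_{jk}$ and marginal densities $\varphi_n'\to\rho_k$. Hence
\[
\KL(p_0\|p_{\Theta^*})\le\KL(D_0\|\nu_{\rho,\Sigma_0})+o(1)+C_\epsilon\lambda_J .
\]
Letting $\epsilon\to0$ slowly proves (ii).

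\emph{Step 3: the sharp constant.} For (iii), fix $\rho$ and $\Sigma$ that nearly attain $F_\lambda^*$. Work in one block $\cJ_k$, with the inner product
\[
\langle x,y\rangle_u=J^{-1}\sum_j\frac{x_jy_j}{g_j(u)\{1-g_j(u)\}}.
\]
Let $0\le\chi\le1$ be smooth with compact support in $(0,1)$. Let $\tilde g_j$ interpolate $g_j-\chi g_j''/(12n^2\rho^2)$ at the points $u_l$. It is increasing for large $n$. Uniformly in $j$ and on compact subsets of $(0,1)$, the error $e_j=\tilde g_j-g_j$ is $O(1/n)$-Lipschitz and satisfies
\[
e_j=\frac{g_j''}{n^2\rho^2}\Big\{\frac{z(1-z)}2-\frac\chi{12}\Big\}+o(n^{-2}),
\]
where $z$ is the relative position in $[u_{l-1},u_l]$. Put $a_n=\chi\langle e,g'\rangle_u/\langle g',g'\rangle_u$ and $T_n(u)=u-a_n(u)$. The function $a_n$ is $O(n^{-2})$ and $O(1/n)$-Lipschitz. So $T_n$ is an increasing bijection of $[0,1]$, and
\[
\tilde g_j\circ T_n-g_j=e_j-a_ng_j'+O(n^{-3}).
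\]

Where $\chi=1$, the vector $e-a_ng'$ is the component of $e$ orthogonal to $g'$. Expanding $\kl$ to second order there gives
\[
\frac{n^4}J\sum_j\kl(g_j,\tilde g_j\circ T_n)=\frac{c^2}{2\rho^4}\Big\{\frac{z(1-z)}2-\frac1{12}\Big\}^2+o(1).
\]
The squared bracket has mean $1/720$ over $z$. Where $\chi<1$, the left side is at most $C_\epsilon+o(1)$, with $C_\epsilon$ independent of $\chi$. Near the support of $\chi$ this holds because $e-a_ng'$ is no longer than $e$ and $\rho\ge\epsilon\rho_\circ$. Elsewhere it is \eqref{e:point}. Its integral is thus at most $\int c^2\rho^{-4}/1440+C_\epsilon|\{\chi<1\}|+o(1)$.

Let $\Theta^*$ have IRFs $\tilde g_j\circ\varphi_n^{-1}$ and correlation matrix $\Sigma$. In the coordinates $(\varphi_n\circ T_n)^{-1}(V_k)$, it has IRFs $\tilde g_j\circ T_n$ and marginal densities $(\varphi_n\circ T_n)'\to\rho$. Let $W_i$ be the complete-data log-likelihood ratio of the truth to this model for person $i$. By Step 1, a suitable choice of $\rho$, $\Sigma$ and $\chi$ gives $\E W_i\le\lambda_J(F_\lambda^*+\eta/2)$ for large $J$.

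The item log-likelihood ratios are bounded and conditionally independent, and their conditional means sum to $O(\lambda_J)$. So $\mathrm{Var}(W_i)=O(\lambda_J^2+J)$, and the average of the $W_i$ is $\E W_1+o_P(\lambda_J)$. Finally, $\E\exp\{N\Lambda(\Theta^*)-\sum_iW_i\}\le1$. Hence $\Lambda(\Theta^*)$ exceeds that average by at most $o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:mono} and of sufficiency in Theorem \ref{t:smooth}}\label{s:cons}

Under either sufficient condition, Lemmas~\ref{l:lik} and~\ref{l:approx} and \eqref{e:pinsker} give $\Delta_1(\hat\Theta)\to0$ in probability. Consistency then follows from the next lemma.

\begin{lemma}\label{l:id}
Under Condition~\ref{c:pure}, a deterministic sequence with $\Delta_1(\Theta)\to0$ satisfies $\max_j\|\hat\pi_j-\pi_j\|_1+\|\hat\Sigma-\Sigma_0\|\to0$, after relabeling in the exploratory case.
\end{lemma}

\begin{proof}
For $|f|\le1$ and $0<\tau\le1$, Hoeffding's lemma gives $\E_0f-\E_\Theta f\le\Delta_1/\tau+\tau/2$. So the total variation distance between $p_0$ and $p_\Theta$ tends to zero. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

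Write the mean fitted IRF on $\cJ_k$ as $\sum_lh_{kl}(v_l)$, with $h_{kl}$ nondecreasing. By Helly's theorem we may assume that $s_k$, $h_{kl}$ and $\hat\Sigma$ converge. In this proof we use the same letters for the limits. The scores $S=(S_k)$ concentrate around their conditional means, so
\begin{equation}\label{e:law}
\big(s_k(U_k)\big)_k\overset d=\Big(\sum_lh_{kl}(V_l)\Big)_k .
\end{equation}
By Condition~\ref{c:pure}, a Lipschitz map $T$ on $\mathbb R^K$ sends the left side to $U$.

Suppose that $\hat\Sigma$ has rank $r<K$. The right side of \eqref{e:law} is then an almost everywhere differentiable function of a standard normal vector in $\mathbb R^r$. The set where a map is differentiable is a countable union of sets on which it is Lipschitz (Federer, 1969, Theorem 3.1.8). Applying $T$ would put $U$ in a Lebesgue null set, which is impossible. So $V$ has a positive density.

The essential infimum and supremum of coordinate $k$ in \eqref{e:law} are therefore $\sum_lh_{kl}(0+)$ and $\sum_lh_{kl}(1-)$. Let $k\ne k'$ and $\epsilon>0$. By \eqref{e:law}, some $v\in(0,1)^K$ brings coordinate $k$ within $\epsilon$ of its supremum and coordinate $k'$ within $\epsilon$ of its infimum. Some $v'$ does the reverse. If $v_l\le v'_l$, then $h_{kl}$ varies by at most $2\epsilon$ on $(0,1)$. Otherwise $h_{k'l}$ does.

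Thus, for each $l$, at most one $h_{kl}$ is nonconstant on $(0,1)$. For each $k$ at least one is. After relabeling, coordinate $k$ is a nondecreasing function of $V_k$ alone. No relabeling is needed in a confirmatory fit. By \eqref{e:law} this function equals $s_k$ almost everywhere. Applying $T$ gives $V\overset d=U$, and so $\hat\Sigma=\Sigma_0$.

Now choose for each $J$ the item $j$ with the largest error. By Helly's theorem, assume that $\pi_j\to\pi$ and $\hat\pi_j\to\hat\pi$ pointwise. For bounded continuous $f$, the expectations of $Y_jf(T(S))$ under the two models tend to $\int\pi f\,dD_0$ and $\int\hat\pi f\,dD_0$. These limits agree, so $\pi=\hat\pi$ almost everywhere. Bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{t:mono}]
If $L/J\not\to\infty$, pass to a subsequence with $n\le C_0J$. Use the test of Section~\ref{sec:gutt}, which satisfies Condition~\ref{c:pure}. For small $\delta$ we have $R\ge R_0=\lfloor1/(48C_0\delta)\rfloor$ and $mR\ge J/4$.

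Let $\varphi$ map $[0,\delta]$ linearly onto $[0,2m/n]$ and $[\delta,1]$ linearly onto $[2m/n,1]$. Composing the IRFs of attribute 1 with $\varphi^{-1}$ gives a sieve parameter $\Theta^*$. Since $\varphi'\ge1-48\delta$, we have $p_{\Theta^*}\ge(1-48\delta)p_0$. For fixed $M\ge1$, Lemma~\ref{l:lik} gives
\begin{equation}\label{e:stretch}
\Delta_M(\hat\Theta)\le-\log(1-48\delta)+o(1)
\end{equation}
with probability tending to one. We show that every fit with $\err\le10^{-4}\delta$ violates this bound.

Write the mean fitted IRF of group $i$ as $\bar\pi_i=h_i(v_1)+r_i(v_2,\dots,v_K)$, where $h_i$ collects the terms of attribute 1. Both parts are nonnegative. Call group $i$ \emph{good} if $i\ge m/2$ and $\|\bar\pi_i-g_i\|_1\le\delta/50$. At most $m/50$ groups fail the second requirement. For a good group, integrating over $v_1\le\delta/4$ gives $\int r_i\le0.08$. Integrating over $\delta\le v_1\le2\delta$ then gives $h_i(2\delta)\ge0.9$. Hence $r_i\le0.1$ everywhere.

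Let \emph{pattern $i$} be the event that all items in groups $1,\dots,i$ are answered correctly and all items in later groups incorrectly. For $i<m$ its true probability is at least $\delta/(2m)$. Call it good if groups $i$ and $i+1$ are good. For large $J$ there are at least $m/3$ good patterns. Say that $v$ \emph{resolves} pattern $i$ if $\bar\pi_a(v)>3/4$ for $a\le i$ and $\bar\pi_a(v)<1/4$ for $a>i$. A point that resolves a good pattern has $v_1<2\delta$.

Suppose that $v,v',v''$ resolve good patterns $i<i'<i''$. Monotonicity of $h_{i'}$ and $h_{i'+1}$ gives $v_1<v_1'<v_1''$. At these three points, $h_{i'}-h_{i'+1}$ is respectively below $0.25$, above $0.4$ and below $0.35$. It is therefore not affine, and the points cannot lie in one knot interval. So at most $2(2\delta n+1)$ good patterns are resolved. For large $J$, at least $m/7$ are resolved by no point. Their union $A$ has $p_0(A)\ge\delta/14$.

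Arrange the steep items in $R$ rows, each with one item from every group. Given $v$, let $x_i$ be the average over rows of the fitted probability that the row agrees with pattern $i$. Then $\sum_ix_i\le1$, and $x_i\le3/4$ if $v$ does not resolve pattern $i$. By the inequality of arithmetic and geometric means, pattern $i$ has conditional probability at most $x_i^R$. Thus $p_\Theta(A)\le(3/4)^{R-1}$.

Take $M=\frac12(R_0-1)\log(4/3)$ and $f=M1_A$. Then $\Delta_M(\Theta)\ge\delta M/14-e^{-M}$. As $\delta\to0$, this bound has a positive limit, whereas $-\log(1-48\delta)\to0$. For small $\delta$ this contradicts \eqref{e:stretch}.
\end{proof}

\subsection{Proof of Theorem \ref{t:limit} and Proposition \ref{p:corr}}\label{s:limit}

For a confirmatory fit with pure items, put $\hat\psi_k=s_k^{-1}\circ\hat s_k$. This map sends the fitted scale to the true one. Let $\hat\nu$ be the law of $\hat\psi(V)=(\hat\psi_k(V_k))_k$.

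Let $\mathcal P$ be the set of pairs $(\nu,\Sigma)$ in which $\nu$ is the image of $D_\Sigma$ under nondecreasing maps $[0,1]\to[0,1]$ of the coordinates. With weak convergence of $\nu$, it is a compact metric space by Helly's theorem. Put
\[
\cS_\lambda=\{(\nu,\Sigma)\in\mathcal P:F_\lambda(\nu)\le F_\lambda^*\}.
\]

We use the identity
\begin{equation}\label{e:dual}
\int\frac{c_k^2}{\rho_k^4}=\sup_\zeta\Big\{5\int c_k^2\zeta^4\,du-4\int c_k^2\zeta^5\,d\nu_k\Big\},
\end{equation}
where $\zeta\ge0$ is continuous with compact support in $\{u\in(0,1):c_k(u)>0\}$. One inequality follows from $5\zeta^4-4\zeta^5\rho\le\rho^{-4}$. For the other, take $\zeta=\min(1/\rho_k,A)$ on a compact subset, and set it to zero elsewhere and on a null set carrying the singular part of $\nu_k$. Approximate it boundedly in $L^1(du+\nu_k)$ by continuous functions, and then let $A$ and the subset increase. By \eqref{e:dual} and the Donsker--Varadhan formula, $\cE$ and $\KL(D_0\|\cdot)$ are weakly lower semicontinuous. Hence $\cS_\lambda$ is compact.

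\begin{proposition}[Variational principle]\label{p:var}
Under the assumptions of Theorem~\ref{t:limit}, the distance from $(\hat\nu,\hat\Sigma)$ to $\cS_\lambda$ tends to zero in probability. So does $J^{-1}\sum_k\sum_{j\in\cJ_k}\|\hat g_j-g_j\circ\hat\psi_k\|_1$.
\end{proposition}

We first derive its consequences. The function $\hat\psi_k$ is the quantile function of $\hat\nu_k$, and weak convergence on $[0,1]$ is equivalent to $L^1$ convergence of quantile functions. The $g_j$ are uniformly Lipschitz. For parts (b) and (c) it is therefore enough to identify the margins of the members of $\cS_\lambda$.

\begin{proof}[Proof of Theorem~\ref{t:limit}]
(a) We claim that $F_\lambda^*<\cE(D_0)$. This is clear if $\cE(D_0)=\infty$. Otherwise take a nonconstant $c_k$, and choose a continuous $\zeta$ with compact support in $(0,1)$ such that $\int\zeta=0$ and $\int c_k^2\zeta>0$. Let $\rho_k=1+t\zeta$, keep the other margins uniform, and take $\Sigma=\Sigma_0$. The divergence $\KL(D_0\|\nu_{\rho,\Sigma_0})$ is differentiable at $t=0$ by dominated convergence. It is minimal there, so it is $o(t)$. The derivative of $\cE$ is $-\int c_k^2\zeta/360<0$. The claim follows.

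Thus no member of the compact set $\cS_\lambda$ has all margins uniform. So $\sum_k\|\hat\psi_k-\mathrm{id}\|_1$ is bounded away from zero with probability tending to one. Finally,
\[
\err\ge b\sum_k\|\hat s_k-s_k\|_1\ge b^2\sum_k\|\hat\psi_k-\mathrm{id}\|_1 .
\]

(b) H\"older's inequality gives $(\int c_k^{2/5})^5\le(\int c_k^2\rho_k^{-4})(\int\rho_k)^4$. Since $\int\rho_k\le1$, the minimizers of $\cE$ are exactly the laws with marginal densities $\rho_k^*$. The admissible densities $(1-\epsilon)\rho_k^*+\epsilon$ show that $F_\infty^*$ equals this minimum.

(c) Here $\lambda F_\lambda(\nu)=\int\{-\log\rho+\lambda c_1^2\rho^{-4}/1440\}$. For $\mu>0$, equation \eqref{e:crit} has a unique positive solution $\rho_\mu(u)$. It is continuous in $(u,\mu)$, strictly decreasing in $\mu$, and satisfies
\[
1/\mu\le\rho_\mu\le2/\mu+\{\lambda c_1^2/(180\mu)\}^{1/5}.
\]
So exactly one $\mu$ makes it a density, and that density is admissible. At each $u$, the value $\rho_\mu(u)$ uniquely minimizes the integrand plus $\mu\rho$. Since $\int\rho\le1$, the law with density $\rho_\mu$ is the unique minimizer of $F_\lambda$.
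\end{proof}

If $L/J^{1/4}\not\to\infty$, then $J/L^4\to\lambda\in(0,\infty]$ along a subsequence. Part (a) and Remark~\ref{r:which} then prove necessity in Theorem~\ref{t:smooth}.

\begin{proof}[Proof of Proposition~\ref{p:corr}]
Let $p=\Phi(1)$. For small $\epsilon>0$, let $\rho^\dagger$ be the density of
\[
\varphi^\dagger(u)=\epsilon u+(1-\epsilon)\big[p\{1-(1-u)^{1/\epsilon}\}+(1-p)u^{1/\epsilon}\big].
\]
We have $\varphi^\dagger(u)\ge pu$ and $1-\varphi^\dagger(u)\ge(1-p)(1-u)$. By dominated convergence, $\Phi^{-1}\circ\varphi^\dagger\to1$ in $L^2[0,1]$ as $\epsilon\to0$.

Let $h$ solve $h''=\sqrt{u(1-u)}\,(\rho^\dagger)^{5/2}$ with $h(0)=h(1)=0$. Give each attribute half of the items, split evenly between the IRFs $u$ and $u+\eta h(u)$. Condition~\ref{c:bank} holds for small $\eta>0$. By \eqref{e:two}, $\rho_1^*=\rho_2^*=\rho^\dagger\{1+O(\eta)\}$ uniformly, so $\rho^*$ is admissible. Let $\varphi^*$ be the common distribution function. By choosing $\epsilon$ and then $\eta$ small, we can give $\Phi^{-1}(\varphi^*(U_1))$ a mean $a\in[1/2,2]$ and an arbitrarily small variance $v>0$.

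Let $\nu_\sigma$ have margins $\rho^*$ and copula correlation $\sigma$. Since $U_1$ and $U_2$ are independent, $\KL(D_0\|\nu_\sigma)$ equals a constant plus
\[
\Gamma(\sigma)=\frac12\log(1-\sigma^2)+\frac{2a^2+v}{2(1+\sigma)}+\frac v{2(1-\sigma)},
\]
and it is infinite at $\sigma=-1$. For $x>0$ we have $\frac12\log x+a^2/x>0$. So $\Gamma(\sigma)\ge\frac12\log(1-r)$ for $\sigma\le r$, whereas $\Gamma(1-v)\le\frac12\log(2v)+5$. Fix the test so that the second bound is strictly smaller than the first.

Suppose there are finite $\lambda_i\to\infty$ and members $\nu^i$ of $\cS_{\lambda_i}$ with correlation at most $r$. The law $\nu_{1-v}$ minimizes $\cE$, and $F_{\lambda_i}(\nu^i)\le F_{\lambda_i}(\nu_{1-v})$. Therefore
\[
\cE(\nu^i)\to\min\cE,\qquad \KL(D_0\|\nu^i)\le\KL(D_0\|\nu_{1-v}).
\]
By lower semicontinuity, any limit point is a law $\nu_\sigma$ with $\sigma\le r$ and $\KL(D_0\|\nu_\sigma)\le\KL(D_0\|\nu_{1-v})$. This is impossible. So for all large finite $\lambda$ the correlation exceeds $r$ on the compact set $\cS_\lambda$, and Proposition~\ref{p:var} applies.
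\end{proof}

\subsection{Proof of Propositions \ref{p:fix} and \ref{p:var}}\label{s:var}

Here all items are pure and the fit is confirmatory. Consider one block of $m$ items and drop the index $k$. For $x\in[0,1]$, let $G(x)$ and $H(x)$ be the true and fitted vectors of success probabilities at which the expected score is $x$. Thus $G(s(u))=(g_j(u))_j$ and $H(\hat s(v))=(\hat g_j(v))_j$. Monotonicity gives
\begin{equation}\label{e:chain}
|G(x)-G(x')|_1=|H(x)-H(x')|_1=m|x-x'|,
\end{equation}
where $|\cdot|_1$ is the $\ell^1$ norm. Hence $d(x)=|G(x)-H(x)|_1/m$ is 2-Lipschitz.

\begin{lemma}\label{l:shape}
Under Condition~\ref{c:pure}, if $\Delta_J(\Theta)=o(J)$, then $\int_0^1d(s(u))\,du\to0$. Under Condition~\ref{c:bank}, also $\sup_xd(x)\to0$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1$ and a finite grid $(x_i)$ of mesh at most $\epsilon$. Let $\xi_i$ be the sign vector of $G(x_i)-H(x_i)$. Let $A$ be the event that
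\[
\xi_i^\top\{Y-H(x_i)\}-m|S-x_i|\ge m\epsilon\quad\text{for some }i.
\]
Under the fit, given $\hat s(V)=x$, \eqref{e:chain} bounds the left side by $\max_\pm(\xi_i\pm\mathbf 1)^\top\{Y-H(x)\}$. Hoeffding's inequality gives $p_\Theta(A)\le C_\epsilon e^{-m\epsilon^2/2}$. The test function $(m\epsilon^2/2)1_A$ then shows that $p_0(A)\to0$.

Under the truth, suppose $d(s(U))\ge6\epsilon$. At the nearest grid point the left side is at least $2m\epsilon-O_P(\sqrt m)$. Hence $\Prob\{d(s(U))\ge6\epsilon\}\to0$, which proves the first claim. The second follows because $d$ is Lipschitz and $s'$ is bounded.
\end{proof}

Lemma~\ref{l:lik}, Lemma~\ref{l:approx}(i) and \eqref{e:pinsker} give $\Delta_J(\hat\Theta)=o_P(J)$ under Condition~\ref{c:growth}. So Lemma~\ref{l:shape} applies to the SMMLE.

\begin{proof}[Proof of Proposition~\ref{p:fix}]
By \eqref{e:chain}, $m^{-1}\sum_j|\check g_j(u)-g_j(u)|\le|\hat Q(u)-s(u)|+d(s(u))$. The integral of the first term is the Wasserstein distance between the empirical law of $S$ and the law of $s(U)$. It is $O_P(m^{-1/2}+N^{-1/2})$. Lemma~\ref{l:shape} handles the second term.
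\end{proof}

The next lemma shows that no fit improves on the construction in Lemma~\ref{l:approx}(iii).

\begin{lemma}\label{l:lower}
Assume Condition~\ref{c:bank}, $n\to\infty$ and $\lambda_J\to\lambda\in(0,\infty]$. Let $M/\lambda_J\to\infty$ with $M\le\lambda_Jn^{1/8}$. If a deterministic sequence $\Theta$ has $\sup_xd(x)\to0$ in every block and $\hat\nu\to\nu$ weakly, then $\liminf\Delta_M(\Theta)/\lambda_J\ge F_\lambda(\nu)$.
\end{lemma}

\begin{proof}
Fix a continuous $f_0$ on $[0,1]^K$, functions $\zeta_k$ as in \eqref{e:dual}, and $A>1$. Until Step 5, constants may depend on these choices. Our test function is the truncation $f^M$ to $[-M,M]$ of
\[
f=f_0\big(s_1^{-1}(S_1),\dots,s_K^{-1}(S_K)\big)+\sum_kf_k,
\]
where $f_k$ depends only on block $k$. The first term detects the distortion of scale. The others detect the gap between the curve $G$ and the polygon $H$.

\emph{Step 1: linear pieces.} In one block, cut $[0,1]$ at the points $\hat\psi(l/n)$ and at the multiples of $A/n$. Retain the pieces of length $h\ge1/(An)$ whose midpoint $u_*$ lies in the support of $\zeta$. The image of such a piece under $s$ is an interval $P$, with midpoint $x_*$ and length $\ell=s'(u_*)h\{1+o(1)\}\asymp1/n$. The function $H$ is affine on $P$. All estimates below are uniform over retained pieces.

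Put $w_j=G_j(x_*)\{1-G_j(x_*)\}$ and $\xi_j=\{G_j''(x_*)-aG_j'(x_*)\}/w_j$, with $a$ chosen so that $\xi^\top G'(x_*)=0$. The $\xi_j$ are bounded. By the chain rule and \eqref{e:c},
\[
\gamma^2:=J^{-1}\sum_jw_j\xi_j^2=J^{-1}\xi^\top G''(x_*)=c(u_*)^2/s'(u_*)^4+o(1),
\]
which is bounded above and away from zero. The slope $H'$ on $P$ has nonnegative entries that sum to $m$, so $\beta=\xi^\top H'/m$ is bounded. Put $t=\xi-\beta\mathbf 1$. Then $t^\top H$ is constant on $P$.

Since $\mathbf 1^\top(G-H)=0$ and the $G_j''$ are equicontinuous, the residual $R(x)=J^{-1}t^\top\{G(x)-H(x)\}$ satisfies
\begin{equation}\label{e:res}
n^2R(x_*+\ell z)=a_0+a_1z+\tfrac12(n\ell)^2\gamma^2z^2+o(1),\qquad|z|\le\tfrac12,
\end{equation}
where $a_0=n^2R(x_*)$ and $a_1=-\beta(m/J)n^2\ell$.

For $x\in P$, the hypothesis on $d$ gives $\sum_jt_j^2H_j(x)\{1-H_j(x)\}\le J\{\gamma^2+C|\beta|+o(1)\}$. Let $\E_x$ denote expectation under success probabilities $H(x)$. There is thus a number $\sigma^2=\gamma^2+C|\beta|+o(1)$ such that
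\begin{equation}\label{e:mgf}
\E_x\exp[\tau t^\top\{Y-H(x_*)\}]\le\exp(J\tau^2\sigma^2/2),\qquad x\in P,\quad|\tau|\le1/n .
\end{equation}

\emph{Step 2: the test function.} Divide the score range $[0,1]$ into bins of width $\omega=1/\lceil n^{5/4}\rceil$, and put $\delta=n^{-3/2}$. Call a bin $I$ \emph{active} if its closed $\delta$-neighborhood lies in the interior of a retained $P$. For an active bin, let $R_I$ be the value of smallest modulus that $R$ takes on the closure of $I$. Let $\tau_I$ be $R_I/\sigma^2$, truncated to $[-T/n^2,T/n^2]$ for a constant $T$. Define
\[
f_k=\tau_It^\top\{Y-H(x_*)\}-e_I\quad\text{when }S\in I,\qquad e_I=J\tau_I^2\sigma^2/2 .
\]
On inactive bins put $f_k=\tau_I=e_I=0$. For $x$ in an active bin $I$, the definitions give
\begin{equation}\label{e:gain}
J\tau_IR(x)-e_I\ge e_I .
\end{equation}
We claim that, for $T$ large enough,
\begin{equation}\label{e:piece}
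\sum_{I\subset P}e_I\,\Prob\{s(U)\in I\}\ge Jc(u_*)^2h^5/1440-o(\lambda_J/n).
\end{equation}
Active bins cover all but a vanishing fraction of $P$, and the density of $s(U)$ on $P$ is $1/s'(u_*)+o(1)$. So it suffices to show that the average of $e_I$ over these bins is at least $J\gamma^2\ell^4/1440-o(\lambda_J)$. This target is $O(\lambda_J)$.

Suppose first that $|a_0|+|a_1|>C_1$. By \eqref{e:res}, $n^2|R|\ge C_1/4-C$ on one of the two outer quarters of $P$. For large $C_1$ and $T$, the bins in that quarter already give the target.

Fix such a $C_1$, and suppose now that $|a_0|+|a_1|\le C_1$. Then $\beta=O(1/n)$ and $\sigma^2=\gamma^2+o(1)$. For large $T$ no truncation occurs. Also $n^2R$ varies by $o(1)$ on each bin. The target follows from \eqref{e:res} and
\[
\min_{a,a'}\int_{-1/2}^{1/2}(a+a'z+z^2/2)^2\,dz=1/720 .
\]

\emph{Step 3: expectation under the fit.} Condition on $V$, and put $x=\hat s(V_k)$. Consider a bin at distance $r>\delta$ from $x$. If it is active, then $|t^\top\{H(x)-H(x_*)\}|\le Cmr$, by \eqref{e:chain} and because $t^\top H$ is constant on $P$. By the Cauchy--Schwarz and Hoeffding inequalities, the bin contributes at most
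\[
\sqrt2\exp\{-mr^2+CJ(rn^{-2}+n^{-4})\}\le\sqrt2\exp(-m\delta^2/2)
\]
to $\E_xe^{f_k}$ for large $n$. The same bound holds for an inactive bin. Since $m\delta^2\ge b\lambda_Jn$, all distant bins together contribute $o(1)$.

At most two bins lie within distance $\delta$ of $x$. By \eqref{e:mgf}, each contributes at most one. Their total is at most one unless $x$ is within $\delta$ of an endpoint of an active bin. That event has probability at most $4\delta/\omega=o(1)$, because $\hat s$ is affine on each knot interval and $V_k$ is uniform.

The blocks are independent given $V$. When every score falls in a nearby bin, the first term of $f$ is $f_0(\hat\psi(V))+o(1)$. Truncation adds at most $e^{-M}$ to $e^f$. Therefore
\begin{equation}\label{e:fit}
\E_\Theta\exp(f^M)\le\int e^{f_0}\,d\nu+o(1).
\end{equation}

\emph{Step 4: expectation under the truth.} Let $I_k$ be the bin containing $s_k(U_k)$. By Hoeffding's inequality, $S_k\in I_k$ for all $k$ outside an event of probability $O(\delta/\omega)=O(n^{-1/4})$. When this holds, \eqref{e:gain} gives $f\ge W-o(1)$, where
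\[
W=f_0(U)+\sum_k\big[e_{I_k}+\tau_{I_k}t^\top\{Y-G(s_k(U_k))\}\big]
\]
and each summand refers to its own block. The last terms are centered given $U$, and $\E W^2=O(\lambda_J^2)$. Use $\min(W,M)\ge W-W^2/M$ on the good event and $f^M\ge-M$ off it. Since $\lambda_J\ll M\le\lambda_Jn^{1/8}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:truth}
\E_0f^M\ge\int f_0\,dD_0+\sum_k\E e_{I_k}-o(\lambda_J).
\end{equation}

\emph{Step 5: summation.} There are $O(n)$ pieces. By \eqref{e:piece},
\[
1440\,\E e_{I_k}/\lambda_J\ge\frac1n\sum c(u_*)^2(nh)^5-o(1),
\]
where the sum runs over retained pieces. Including the short pieces with midpoint in the support of $\zeta$ adds at most $CA^{-4}$. From here on $C$ does not depend on $A$. Apply the inequality
\[
(nh)^5\ge5nh\,\zeta(u_*)^4-4\zeta(u_*)^5 .
\]
The first terms form a Riemann sum for $5\int c^2\zeta^4\,du$. For the second terms, assign each piece to its left endpoint. With mass $1/n$ at each cut point, counted with multiplicity, the cut points converge weakly to $\nu_k+A^{-1}du$. Hence
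\[
\liminf 1440\,\E e_{I_k}/\lambda_J\ge5\int c^2\zeta^4\,du-4\int c^2\zeta^5\,d\nu_k-C/A .
\]
Combine this with \eqref{e:fit} and \eqref{e:truth}, and let $A\to\infty$. Taking the supremum over $f_0$ and the $\zeta_k$ proves the lemma, by the Donsker--Varadhan formula and \eqref{e:dual}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:var}]
Lemma~\ref{l:shape} gives $\sup_xd(x)\to0$ in probability in every block. This proves the second assertion, because $m^{-1}\sum_j|\hat g_j(v)-g_j(\hat\psi(v))|=d(\hat s(v))$.

Take $M=\lambda_J\min(\epsilon_N^{-1/4},n^{1/8})$. Then $1\le M\le J$ for large $J$, and $M\sqrt{\epsilon_N}=o(\lambda_J)$. Lemmas~\ref{l:lik} and~\ref{l:approx}(iii) give $\Delta_M(\hat\Theta)/\lambda_J\le F_\lambda^*+o_P(1)$. By Lemma~\ref{l:lower}, every deterministic sequence with these two properties has all its limit points in $\cS_\lambda$. Compactness of $\mathcal P$ completes the proof.
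\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. (1985). \emph{Differential-Geometrical Methods in Statistics}. Springer.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quarterly of Applied Mathematics}, 36, 293--304.

C\'ardenas-Hurtado, C., Lee, S. M., Chen, Y., and Moustaki, I. (2025). A generalized additive partial-mastery cognitive diagnosis model. arXiv:2511.20191.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. \emph{International Conference on Learning Representations}.

de Boor, C. (1973). Good approximation by splines with variable knots. In \emph{Spline Functions and Approximation Theory}, 57--72. Birkh\"auser.

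Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. \emph{Psychometrika}, 62, 7--28.

Douglas, J. (2001). Asymptotic identifiability of nonparametric item response models. \emph{Psychometrika}, 66, 531--540.

Dupuis, P. and Ellis, R. S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

He, Y. (2023). Extended asymptotic identifiability of nonparametric item response models. arXiv:2310.20165.

Loaiza-Ganem, G., Ross, B. L., Cresswell, J. C., and Caterini, A. L. (2022). Diagnosing and fixing manifold overfitting in deep generative models. \emph{Transactions on Machine Learning Research}. arXiv:2204.07172.

Ramsay, J. O. (1991). Kernel smoothing approaches to nonparametric item characteristic curve estimation. \emph{Psychometrika}, 56, 611--630.

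Ramsay, J. O. and Winsberg, S. (1991). Maximum marginal likelihood estimation for semiparametric item analysis. \emph{Psychometrika}, 56, 365--379.

Shang, Z., Erosheva, E. A., and Xu, G. (2021). Partial-mastery cognitive diagnosis models. \emph{Annals of Applied Statistics}, 15, 1529--1555.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 339--362.

Wu, J., Martinkov\'a, P., and Erosheva, E. (2026). Identifiability of partial-mastery cognitive diagnostic models. arXiv:2607.16593.

\endgroup
\end{document}
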